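# Compressing the Shortest Mode: Exact Optimality Results for Bayesian Low-Rank Tensor Regression with Isotropic Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed Bayesian tensor regression projects a tensor covariate to a lower dimension and averages over several projections. We ask which projection is best among all linear maps of a given dimension that do not use the responses. Suppose that the covariates are isotropic and that the compression rate can be reached by shortening the shortest mode alone. We show that this choice is then exactly optimal in two senses. With one projection and Gaussian covariates, it minimizes the expected loss of information about the response, for every order, all mode lengths and a rotation-invariant PARAFAC coefficient with orthonormal margins in its last mode. With $L$ independent and identically distributed projections and a rank-one coefficient, its Gaussian version is minimax for the limiting squared error of the model-averaged posterior. For real tensors, the second result requires $L\le\exp(p_1^{1/10})$ and a shortest mode length $p_1$ above a threshold depending only on the rate. For complex tensors it needs neither condition. The proofs rest on a sharp determinant inequality for random low-rank tensors and on comparisons with a Beta distribution. No constant depends on the order of the tensor.

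## 1 Introduction

Random projection makes Bayesian regression feasible when there are too many covariates. Guhaniyogi and Dunson (2015) proposed to compress the covariates with several random matrices and to combine the resulting models by Bayesian model averaging (BMA). Casarin, Craiu and Wang (2025) brought this strategy to tensor regression (Guhaniyogi et al., 2017). Their generalized tensor random projection (GTRP) can compress each mode separately, merge modes, or leave some modes untouched.

This flexibility raises the question of which projection to use, and their theory and experiments point in opposite directions. Their Johnson–Lindenstrauss (JL) bounds favor the tensor-wise projection, which ignores the modes. Their experiments favor projections that preserve modes, and their guidelines leave the choice of those modes to subject knowledge or exploratory analysis.

Earlier theory mostly studies particular constructions. Rakhshan and Rabusseau (2020) and Iwen et al. (2021) proved embedding properties of structured projections. Thanei et al. (2017) and Mazumder (2026) analyzed the error of averaged compressed regressions. Mukhopadhyay and Dunson (2020) and Zhang et al. (2020) used the responses to choose the projection, which is a different problem from ours.

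To compare all projections, one needs the distribution of the length of a random low-rank tensor after projection onto an arbitrary subspace. Consider a rank-one tensor with $N$ modes of length $d$ and a subspace of relative dimension $r$. The following bounds are known for the probability that the projected length is below a small fraction $\epsilon$ of its typical value. Vershynin (2020) obtained order $\exp(-crd/N)$, and Bamberger et al. (2022) order $\exp(-c_Nrd)$. Neither vanishes with $\epsilon$. Hu and Paouris (2024) obtained order $\epsilon$ up to logarithms, and deduced from Anari et al. (2018) a bound with exponent $d\{1-(1-r)^{1/N}\}/N$ in $\epsilon$. These results allow general distributions for the margins, but they do not identify an extremal subspace. For uniform margins we obtain $(\sqrt e\,\epsilon)^{rd}$, whose exponent is optimal when $rd$ is an integer.

The contributions are as follows:

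- i) a sharp determinant inequality for a rotation-invariant real PARAFAC tensor, which gives a JL inequality for every subspace with constants free of the order;
- ii) a convex comparison of the retained fraction of a uniform rank-one tensor with a Beta variable, in full for complex tensors, and for real tensors when the modes are long and the test function has a non-negligible Jensen gap;
- iii) the exact optimality of compressing only the shortest mode, with one projection and with i.i.d. model averaging, under the conditions given in the abstract.

The conclusion resembles that of the most informative Boolean function problem (Courtade and Kumar, 2014; Chen et al., 2026), where a single coordinate is also extremal. We do not use that result.

Section 2 introduces the model and the probabilistic inequalities. Section 3 derives the optimality results for the posterior. Section 4 gives an illustration and guidelines, and Section 5 concludes. All proofs are in Appendix A.

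## 2 A Compressed Tensor Model

### 2.1 Preliminaries

Tensors have order $N\ge2$ and mode lengths $2\le p_1\le\dots\le p_N$. We identify them with vectors in $\mathbb R^p$, where $p=p_1\cdots p_N$. The symbols $\circ$ and $\times_m$ denote the outer and the mode-$m$ products. The matrix $A_1\otimes\dots\otimes A_N$ applies $A_m$ to mode $m$. It *acts on mode $m$ only* if all its other factors are identities.

The data are generated by
$$y_j=\langle\mathcal B_0,\mathcal X_j\rangle+\sigma_0\varepsilon_j,\qquad \varepsilon_j\overset{iid}{\sim}\mathcal N(0,1),\qquad j=1,\dots,n, \tag{1}$$
with $\sigma_0>0$ and units chosen so that $\|\mathcal B_0\|=1$. The covariates are i.i.d., independent of the errors, and *isotropic*: the second moment matrix of $\mathcal X_j\in\mathbb R^p$ is the identity.

### 2.2 Tensor projections

**Definition 1.** A *compression of rate* $r=q/p\in(0,1)$ is a linear map $\Phi:\mathbb R^p\to\mathbb R^q$ of rank $q$. Its *projector* $P$ is the orthogonal projector onto the row space of $\Phi$.

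Every GTRP of full rank is a compression. A map of smaller rank can be completed to rank $q$ by enlarging its row space, so our lower bounds on errors also apply to it.

**Definition 2.** Let $q_1=rp_1$ be an integer. A *shortest-mode projection* is $\Phi\mathcal X=\mathcal X\times_1H$, where $H\in\mathbb R^{q_1\times p_1}$ has rank $q_1$. It is *Gaussian* if $H$ has i.i.d. standard normal entries.

The next distribution describes a low-rank coefficient of unknown orientation.

**Definition 3.** For $1\le D\le p_N$, let $\Pi_D$ be the law of
$$\mathcal B=\sum_{d=1}^D\gamma_1^{(d)}\circ\dots\circ\gamma_N^{(d)}$$
with the following independent margins. The stacked vector $(\gamma_1^{(d)})_{d\le D}$ is uniform on the unit sphere of $\mathbb R^{Dp_1}$. For $1<m<N$, the $\gamma_m^{(d)}$ are independent uniform unit vectors. The $\gamma_N^{(d)}$ form a uniformly distributed orthonormal family.

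Such a tensor has unit norm, and $\Pi_1$ is the uniform law on unit rank-one tensors. For $\mathcal B\sim\Pi_D$, the *retained fraction* is $Z=\|P\mathcal B\|^2$. Throughout,
$$\theta=\frac{Dp_1}2,\qquad W\sim\mathrm{Beta}\big(\theta r,\theta(1-r)\big),\qquad \mathcal I(s)=\theta\Big\{r\log\frac rs+(1-r)\log\frac{1-r}{1-s}\Big\},$$
and $F$ is the distribution function of $W$.

**Example 1.** Since $\Pi_D$ is invariant under rotations of each mode, $\mathbb EZ=r$ for every compression. For a shortest-mode projection, $Z$ has the law of $W$. For a Gaussian tensor-wise projection, that is, a $q\times p$ Gaussian matrix, $Z\sim\mathrm{Beta}(q/2,(p-q)/2)$, which is typically far more concentrated. BMA eventually selects the best available projection, so it benefits from dispersion of $Z$.

### 2.3 Model properties

The first result bounds a negative moment of every quadratic form by a quantity that depends only on its spectrum.

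**Theorem 1 (Determinant inequality).** *Let $\mathcal B\sim\Pi_D$. For every positive definite $p\times p$ matrix $A$,*
$$\mathbb E\,\langle\mathcal B,A\mathcal B\rangle^{-\theta}\le(\det A)^{-\theta/p}. \tag{2}$$
*Equality holds if $A$ acts on mode 1 only. If $D<p_N$, equality forces $A=A_1\otimes\dots\otimes A_N$, with $A_m$ a multiple of the identity whenever $p_m>p_1$.*

For a uniform unit vector, the analogue of (2) is a classical identity, a case of the Dirichlet mean formula of Cifarelli and Regazzini (1990). For complex rank-one tensors, the analogue follows from the known convexity of the quantized Ding functional in Kähler geometry (Berndtsson, 2015; Rubinstein et al., 2021). That argument needs a complex structure. Our proof for real tensors instead uses the normalization behind the scatter estimator of Tyler (1987), which also appears in the Brascamp–Lieb theory of Barthe (1998).

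**Corollary 2 (A JL inequality for every subspace).** *For every compression of rate $r$ and $\mathcal B\sim\Pi_D$,*
$$\mathbb P(Z\ge s)\le e^{-\mathcal I(s)}\quad(r<s<1),\qquad \mathbb P(Z\le s)\le e^{-\mathcal I(s)}\quad(0<s<r).$$
*In particular, $\mathbb P(\|P\mathcal B\|\le\epsilon\sqrt r)\le(\sqrt e\,\epsilon)^{rDp_1}$ for $0<\epsilon<1$. For a shortest-mode projection, the upper tail is at least $0.4\{r/(Dp_1)\}^{1/2}e^{-\mathcal I(s)}$ and the lower tail is at least $0.4\{(1-r)/(Dp_1)\}^{1/2}e^{-\mathcal I(s)}$.*

These upper bounds are exactly those of Dasgupta and Gupta (2003) for a uniform vector in dimension $Dp_1$. They hold here for an arbitrary subspace of the much larger tensor space.

Tail bounds do not suffice for an exact comparison of model averages, which requires convex test functions. We treat complex tensors as well. In the *complex case*, compressions are complex linear, $\Pi_1$ is built from uniform complex unit vectors, and $W$ and $F$ are defined with $\theta=p_1$.

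**Theorem 3 (Beta comparison).** *Let $\mathcal B\sim\Pi_1$, and let $P$ be the projector of any compression of rate $r$.*

*(a) Real case. For each $\eta\in(0,1/2]$ there is a threshold $p_0(\eta)$, independent of $N$ and of $p_2,\dots,p_N$, with the following property. If $r\in[\eta,1-\eta]$ and $p_1\ge p_0(\eta)$, then*
$$\mathbb E\phi(Z)\le\mathbb E\phi(W) \tag{3}$$
*for every convex $\phi\in C^1[0,1]$ with $0\le\phi'\le1$ and $\mathbb E\phi(W)-\phi(r)\ge\exp(-3p_1^{1/10})$. The inequality is strict unless $P$ acts on only one mode, of length $p_1$.*

*(b) Complex case. Inequality (3) holds for every continuous convex $\phi$, every rate and all mode lengths.*

## 3 Posterior Optimality

### 3.1 Notation and background

Let $\Phi_1,\dots,\Phi_L$ be compressions of rate $r$ with projectors $P_1,\dots,P_L$. They may be random, but they are chosen without the responses and without knowledge of $\mathcal B_0$. Model $\mathcal M_\ell$ is
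$$y_j=\langle\beta,\Phi_\ell\mathcal X_j\rangle+\sigma\varepsilon_j,$$
so its coefficient in the original space is $\mathcal B=\Phi_\ell^\top\beta$. Each model has positive prior probability, and $\sigma^2$ has an independent inverse gamma prior. Define the *error floor*
$$\mathcal E=\min_{\ell\le L}\|(I-P_\ell)\mathcal B_0\|^2=1-\max_{\ell\le L}\|P_\ell\mathcal B_0\|^2 .$$
Its role is explained by a simple instance of the theory of misspecified posteriors (Berk, 1966).

**Proposition 4.** *For every prior on $\beta$ and every $n$, all draws from the model-averaged posterior satisfy $\|\mathcal B-\mathcal B_0\|^2\ge\mathcal E$. Suppose also that, for each $\ell$, $P_\ell\mathcal B_0$ is in the support of the prior of $\mathcal B$ under $\mathcal M_\ell$. Then, with dimensions and priors fixed, the posterior law of $\|\mathcal B-\mathcal B_0\|^2$ converges almost surely to the point mass at $\mathcal E$ as $n\to\infty$.*

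The support condition holds for every nondegenerate Gaussian prior. For a shortest-mode projection it also holds for a rank-$D$ PARAFAC prior with fully supported margins, provided that $\mathcal B_0$ has rank at most $D$, because a mode product does not increase rank.

With one projection and $\mathcal B_0\sim\Pi_D$, the floor has mean $1-r$. Contraction to the true coefficient therefore needs an approximation hypothesis, such as Assumption A.4 of Casarin et al. (2025). We make no such hypothesis and ask how small the floor can be.

### 3.2 Posterior results

For one projection, consider finite losses of the form
$$\lambda(x)=\int_{(0,\infty)}\frac{x}{x+\zeta}\,\Lambda(d\zeta),\qquad\Lambda\ \text{a nonzero positive measure}. \tag{4}$$
Examples are $\sqrt x$, $\ \tfrac12\log(1+x/\sigma_0^2)$ and $2-2\{1+x/(4\sigma_0^2)\}^{-1/2}$. For Gaussian covariates, the second, evaluated at $\mathcal E$, is the mutual information between response and covariate that the compression destroys. The third is the smallest squared Hellinger distance from the truth to a compressed model with $\sigma=\sigma_0$.

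**Theorem 5 (The most informative projection).** *Let $L=1$, let $\mathcal B_0\sim\Pi_D$ be real, and let $\lambda$ satisfy (4). Every compression of rate $r$ has*
$$\mathbb E\lambda(\mathcal E)\ge\mathbb E\lambda(1-W).$$
*If $rp_1$ is an integer, every shortest-mode projection attains equality. If $D<p_N$, equality forces $P_1$ to act on only one mode, of length $p_1$.*

The next result treats model averaging. Its infimum is over all distributions on compressions of rate $r$, structured or not. Its supremum is over all unit rank-one coefficients.

**Theorem 6 (Optimal model averaging).** *Let $rp_1$ be an integer, let $L\ge2$, and let $\Phi_1,\dots,\Phi_L$ be i.i.d. In the real case, assume that $r\in[\eta,1-\eta]$, that $p_1$ exceeds a threshold depending only on $\eta$, and that $L\le\exp(p_1^{1/10})$. In the complex case, assume nothing further. Then, with $D=1$ in the definition of $F$,*
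$$\inf_{\mathrm{law}(\Phi_1)}\ \sup_{\mathcal B_0}\ \mathbb E\,\mathcal E=\int_0^1F(s)^L\,ds. \tag{5}$$
*The Gaussian shortest-mode projection attains the infimum. In the real case, under any law attaining it, $P_1$ almost surely acts on only one mode, of length $p_1$.*

There is no remainder term in (5). The minimax error depends on the shape of the tensor only through its shortest mode.

For real tensors outside the range of Theorem 6, and for dependent projections, Corollary 2 still limits what any scheme can gain.

**Corollary 7.** *Let the tensors be real and let $r<s<1$. For $\mathcal B_0\sim\Pi_D$, any family of $L$ compressions of rate $r$ has $\mathbb P(\mathcal E\le1-s)\le Le^{-\mathcal I(s)}$. If $D=1$ and $rp_1$ is an integer, then $L\ge2\sqrt{p_1/r}\,e^{\mathcal I(s)}$ independent Gaussian shortest-mode projections give $\mathbb P(\mathcal E\le1-s)\ge1/2$ for every unit rank-one $\mathcal B_0$.*

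## 4 Numerical Illustration

### 4.1 A closed-form example

The application in Casarin et al. (2025) has covariates of size $4\times7\times22$. Take this shape, isotropic covariates, $r=1/2$ and $\mathcal B_0\sim\Pi_1$. Then $W$ is uniform, and Gaussian shortest-mode projections have $\mathbb E\mathcal E=1/(L+1)$.

For Gaussian tensor-wise projections, $Z$ has standard deviation $1/(2\sqrt{309})$. The expected maximum of $L$ i.i.d. variables exceeds their mean by at most $(L-1)/\sqrt{2L-1}$ standard deviations (Hartley and David, 1954). For an arbitrary family, Corollary 7 gives $\mathbb P(\mathcal E\le x)\le4Lx$, and hence $\mathbb E\mathcal E\ge1/(8L)$.

*Table 1. Expected error floor, computed from the formulas above.*

| Projections | $L=2$ | $L=10$ | $L=100$ |
|---|---|---|---|
| Gaussian tensor-wise | $\ge0.483$ | $\ge0.441$ | $\ge0.300$ |
| Gaussian shortest-mode | $0.333$ | $0.091$ | $0.0099$ |
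| Any family | $\ge0.062$ | $\ge0.012$ | $\ge0.0012$ |

The example also shows that Theorem 6 does not extend to arbitrary families. Two complementary shortest-mode projections give $\mathbb E\min(W,1-W)=1/4$, which is below $1/3$.

### 4.2 Guidelines for implementation

For roughly isotropic covariates and a low-rank coefficient of unknown orientation, the results suggest spending all the compression on the shortest mode and preserving the others. Good JL concentration is the wrong criterion for BMA. If all projections retain nearly the same fraction of the signal, the posterior has little to choose from.

## 5 Conclusion

We have compared all linear compressions of a given rate and identified the shortest-mode projection as the exact optimizer in the settings of Theorems 5 and 6. This gives a theoretical basis for the preference for mode preservation reported by Casarin et al. (2025), and it specifies which modes to preserve.

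Some questions remain open. We conjecture that (3) holds for real tensors of all sizes and all convex functions, but we have proved it only in the range of Theorem 3(a). The threshold obtained there is far above the mode lengths used in practice, whereas Theorems 1 and 5 need no threshold. Our lower bounds remain valid when $rp_1$ is not an integer, but they need not be attained, and they can be far from sharp when $r<1/p_1$. Exact optimality of model averaging for rank $D>1$, and for correlated covariates, is not established.

## Appendix A. Proofs of the results

### A.1 Proof of Theorem 1

For a positive definite matrix $A$, let $\Delta(A)$ be the geometric mean of its eigenvalues.

**Lemma 1.** *Let $U_1,\dots,U_J$ be independent uniform $a\times b$ matrices with orthonormal columns, and put $V=\bigoplus_{j=1}^J(I_k\otimes U_j)$. For $A$ positive definite of size $Jka$ and $0<\theta\le Jab/2$,*
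$$\mathbb E\,\Delta(V^\top AV)^{-\theta}\le\Delta(A)^{-\theta}.$$
*Suppose that equality holds. If $b<a$, each of the $J$ diagonal blocks of $A$ is the Kronecker product of a $k\times k$ and an $a\times a$ matrix. If $\theta<Jab/2$, then $\Delta(V^\top AV)$ is constant.*

*Proof.* Lyapunov's inequality reduces the lemma to $\theta=Jab/2$, and its equality case gives the last assertion. The case $b=a$ is trivial, so let $b<a$. Put
$$f_A(U_1,\dots,U_J)=\det(V^\top AV)^{-a/(2k)}.$$
We must show that $\mathbb Ef_A\le(\det A)^{-b/(2k)}$.

*Step 1: invariance.* Let $g$ be an $a\times a$ matrix of determinant one. For uniform $U$, the column space of $gU$ has density $\det\{U^\top(gg^\top)^{-1}U\}^{-a/2}$ with respect to the uniform law (Chikuse, 1990). Write $gU=U'R$, where $U'$ has orthonormal columns. Then $|\det R|^{-a}$ is the reciprocal of this density at $U'$. Consequently,
$$\mathbb Ef(gU)=\mathbb Ef(U) \tag{A.1}$$
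for every continuous function $f$ of a full-rank $a\times b$ matrix with $f(YR)=|\det R|^{-a}f(Y)$ for invertible $R$. The function $f_A$ has this property in each argument.

*Step 2: normalization.* Let $\nu_A$ be the probability measure with density proportional to $f_A$. For each $j$, we minimize
$$S\mapsto\mathbb E_{\nu_A}\log\det(U_j^\top SU_j)$$
over positive definite $S$ of determinant one.

A minimizer exists. Indeed, let $l_1\ge\dots\ge l_a$ be the logarithms of the eigenvalues of $S$, and let $O$ contain its first $b$ eigenvectors. Then
$$\log\det(U^\top SU)\ge l_1+\dots+l_b+\log\det(O^\top U)^2\ge\frac{l_1-l_a}{a}+\log\det(O^\top U)^2 .$$
The last logarithm is nonpositive. Under the uniform law its mean is finite and does not depend on $O$. Since $\nu_A$ has a bounded density, the objective has compact sublevel sets.

Let $S_j$ be a minimizer. Differentiate along $S_j^{1/2}e^{xH}S_j^{1/2}$ with $H$ symmetric and traceless. This shows that the projector onto the column space of $S_j^{1/2}U_j$ has $\nu_A$-mean $(b/a)I$. Now put
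$$G=\bigoplus_j(I_k\otimes S_j^{-1/2}),\qquad\tilde A=GAG .$$
Apply (A.1) in each argument, first to $f_A$ and then to $f_A$ times the entries of these projectors. We obtain
$$\mathbb Ef_{\tilde A}=\mathbb Ef_A,\qquad\mathbb E_{\nu_{\tilde A}}VV^\top=\frac baI .$$
Also $\det\tilde A=\det A$.

*Step 3: Jensen's inequality.* Concavity of the logarithm, applied along an eigenbasis of $V^\top\tilde AV$, gives
$$\log\det(V^\top\tilde AV)\ge\operatorname{tr}\{V^\top(\log\tilde A)V\}. \tag{A.2}$$
Moreover, $1/\mathbb Ef_{\tilde A}=\mathbb E_{\nu_{\tilde A}}(1/f_{\tilde A})\ge\exp(-\mathbb E_{\nu_{\tilde A}}\log f_{\tilde A})$. Therefore
$$\log\mathbb Ef_A\le-\frac a{2k}\operatorname{tr}\{(\log\tilde A)\,\mathbb E_{\nu_{\tilde A}}VV^\top\}=-\frac b{2k}\log\det A .$$

Equality requires equality in (A.2) for all $V$. By strict concavity, the range of each $V$ is then invariant under $\tilde A$. So the $j$th diagonal block of $\tilde A$ commutes with every $I_k\otimes UU^\top$. For $0<b<a$, the matrices $UU^\top$ generate the full matrix algebra. The block thus has the form $A_j'\otimes I_a$, and the corresponding block of $A$ is $A_j'\otimes S_j$. ∎

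*Proof of Theorem 1.* Write $\mathcal B=V_N\cdots V_2V_1$, where $V_1$ is the stacked column vector $(\gamma_1^{(d)})_d$ and
$$V_m(x_d)_d=(x_d\circ\gamma_m^{(d)})_d\quad(1<m<N),\qquad V_N(x_d)_d=\sum_dx_d\circ\gamma_N^{(d)} .$$
These isometries are independent and have the form in Lemma 1, with $(J,a,b)$ equal to $(1,Dp_1,1)$, $(D,p_m,1)$ and $(1,p_N,D)$, respectively. In each case $Jab/2=Dp_m/2\ge\theta$.

Set $A^{(N)}=A$ and $A^{(m-1)}=V_m^\top A^{(m)}V_m$. Lemma 1 gives
$$\mathbb E\{\Delta(A^{(m-1)})^{-\theta}\mid A^{(m)}\}\le\Delta(A^{(m)})^{-\theta}.$$
Since $A^{(0)}=\langle\mathcal B,A\mathcal B\rangle$, inequality (2) follows. If $A$ acts on mode 1 only, through $A_1$, then $A^{(1)}=\bigoplus_dA_1$ is deterministic. The last step is then an equality, by (A.1) with $b=1$.

Suppose that $D<p_N$ and that equality holds in (2). It then holds almost surely at every step. The step $m=N$ gives $A=A'\otimes A_N$. The diagonal blocks of $A^{(N-1)}$ are positive multiples of $A'$, so the next step factorizes $A'$, and so on. Hence $A=A_1\otimes\dots\otimes A_N$.

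Finally, take the modes with $p_m>p_1$ in decreasing order of $m$. At each of them the later factors are already known to be scalar. By the last assertion of Lemma 1, $\det(U^\top A_mU)$ does not depend on $U$, so $A_m$ is scalar too. ∎

### A.2 Facts about the Beta distribution

Let $f$ be the density of $W$, and put
$$v(x)=\frac{x(1-x)}\theta,\qquad\kappa_+(x)=\mathbb E(W-x)_+,\qquad\kappa_-(x)=\mathbb E(x-W)_+,\qquad\kappa_0=\kappa_\pm(r).$$
Since $(vf)'=-(x-r)f$,
$$v(x)f(x)=\mathbb E(W-r;\,W>x)=\kappa_0e^{-\mathcal I(x)}. \tag{A.3}$$
If both parameters of $W$ are at least $1/2$, Stirling's formula and the variance of $W$ give
$$e^{-1/3}\sqrt{r(1-r)/(2\pi\theta)}\le\kappa_0\le\theta^{-1/2}. \tag{A.4}$$
We use the Stein equation of the Beta distribution (see Döbler, 2015) and derive the bounds we need.

**Lemma 2.** *Let $\phi$ be convex and Lipschitz on $[0,1]$, and put $\mathcal G=\mathbb E\phi(W)-\phi(r)$. There is a nondecreasing Lipschitz function $h$, continuously differentiable on $(0,1)$, such that*
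$$\phi(x)-\mathbb E\phi(W)=(x-r)h(x)-v(x)h'(x), \tag{A.5}$$
$$\mathcal G\min\{\kappa_-(x),\kappa_+(x)\}\le v(x)^2f(x)h'(x)\le\mathcal G\max\{\kappa_-(x),\kappa_+(x)\}. \tag{A.6}$$
*Suppose further that $0\le\phi'\le1$, $r\in[\eta,1-\eta]$, $K\ge1$ and $\theta\ge\theta_0(\eta,K)$. Then, with $C=C(\eta)$ and $c=c(\eta,K)>0$:*

- *(i) $h'\le C\theta^2$ on $(0,1)$;*
- *(ii) $h'(x)\le C\theta\mathcal G(1+\sqrt\theta\,|x-r|)e^{\mathcal I(x)}$ for $|x-r|\le\eta/2$;*
- *(iii) $h'(x)\ge c\,\theta\mathcal G$ for $|x-r|\le K/\sqrt\theta$.*

*Proof.* The function $h(x)=\{v(x)f(x)\}^{-1}\int_x^1\{\phi-\mathbb E\phi(W)\}f$ solves (A.5). It is constant when $\phi$ is affine.

For $\phi=(\cdot-s)_+$ and $x<s$, we have $h=\kappa_+(s)F/(vf)$. Since $\kappa_-=vf+(x-r)F$, this gives $v^2fh'=\kappa_+(s)\kappa_-(x)$. The case $x>s$ is symmetric. By linearity, for general $\phi$,
$$v(x)^2f(x)h'(x)=\int_{(0,1)}\kappa_-(x\wedge s)\,\kappa_+(x\vee s)\,\phi''(ds). \tag{A.7}$$

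The integrand is at most $\kappa_-(x)\kappa_+(x)$, which is $O(v^2f)$ at both endpoints. Hence $h'$ is nonnegative and bounded. The integral equals $\kappa_0\mathcal G$ at $x=r$. Because $\kappa_-$ increases and $\kappa_+$ decreases, the ratio of the integrand at $x$ to its value at $r$ lies between $\kappa_-(x)/\kappa_0$ and $\kappa_+(x)/\kappa_0$. This proves (A.6).

For large $\theta$, the mode of $f$ lies in $[\eta/2,1-\eta/2]$. To its right $\kappa_+(x)\le(1-x)^2f(x)$, and to its left $\kappa_-(x)\le x^2f(x)$. So (A.7) gives (i). Part (ii) follows from (A.3), (A.4), (A.6) and $\kappa_\pm(x)\le\kappa_0+|x-r|$.

Finally, $\mathcal I(x)\le\theta(x-r)^2/\{x(1-x)\}$, so (A.3) and (A.4) give
$$f\le C\sqrt\theta\ \text{ on }(0,1),\qquad f(x)\ge c\sqrt\theta\ \text{ for }|x-r|\le(K+1)/\sqrt\theta . \tag{A.8}$$
Thus $\kappa_\pm(x)\ge c/\sqrt\theta$ for $|x-r|\le K/\sqrt\theta$, and (A.6) gives (iii). ∎

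### A.3 Proof of Corollary 2

Take $A=(r/s)P+\{(1-r)/(1-s)\}(I-P)$ in Theorem 1. This gives
$$\mathbb E\Big\{\frac rsZ+\frac{1-r}{1-s}(1-Z)\Big\}^{-\theta}\le e^{-\mathcal I(s)}. \tag{A.9}$$
The expression in braces is at most one on the relevant tail event, so Markov's inequality gives both tail bounds. The small-ball bound follows from $\mathcal I(\epsilon^2r)\ge\theta r\{\log(1/\epsilon^2)-1\}$.

By (A.3), $\kappa_0e^{-\mathcal I(s)}\le(1-r)\mathbb P(W>s)$ and $\kappa_0e^{-\mathcal I(s)}\le r\,\mathbb P(W\le s)$. The lower bounds now follow from (A.4) and $e^{-1/3}/\sqrt\pi>0.4$. ∎

### A.4 Proof of Theorem 3(a)

Write $\mathcal B=u_1\circ\dots\circ u_N$ and $\theta_m=p_m/2\ge\theta$. The positive constants $c,C$ depend only on $\eta$, and $p_1$ is taken sufficiently large.

We split $\mathbb E\phi(Z)-\mathbb E\phi(W)$ into a negative term and a remainder. Both are proportional to the weight $\epsilon^2$ that $P$ puts on interactions between modes, and the remainder has the smaller coefficient. This is why the comparison is exact.

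*Step 1: decomposition.* Let $\tau$ be the trace divided by the dimension, and put $\|A\|_\tau^2=\tau(A^\top A)$. In each mode, split matrices into their scalar and traceless parts. This gives an orthogonal decomposition $P=\sum_{S\subseteq\{1,\dots,N\}}P_S$, where $P_S$ is traceless in the modes of $S$ and scalar in the others. We have $P_\emptyset=rI$ and $\sum_{S\ne\emptyset}\|P_S\|_\tau^2=r(1-r)$.

The variables $Z_S=\langle\mathcal B,P_S\mathcal B\rangle$ are orthogonal. Each is a spherical harmonic of degree two in $u_m$ for $m\in S$, with Laplace eigenvalue $-4\theta_m$, and does not depend on the other margins. For a traceless $p_m\times p_m$ matrix $A$, we have $\mathbb E(u_m^\top Au_m)^2\le\|A\|_\tau^2/(1+\theta_m)$. Operator norms multiply under tensor products of Hilbert spaces, so
$$\|Z_S\|_2^2\le\|P_S\|_\tau^2\prod_{m\in S}(1+\theta_m)^{-1}. \tag{A.10}$$

Let $w_m=\|P_{\{m\}}\|_\tau^2$, let $m_*$ maximize $w_m$, and put
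$$\bar P=rI+P_{\{m_*\}},\qquad\epsilon^2=\sum_{|S|\ge2}\|P_S\|_\tau^2,\qquad\delta^2=\|P-\bar P\|_\tau^2,$$
$$\bar Z=\langle\mathcal B,\bar P\mathcal B\rangle=\mathbb E(Z\mid u_{m_*}),\qquad Y=\sum_{|S|\ge2}(|S|-1)Z_S .$$

The heat semigroup on the unit sphere of $\mathbb R^{p_m}$ is a contraction from $L^2$ to $L^\rho$ at time $t$ if $e^{2(p_m-1)t}\ge\rho-1$ (Mueller and Weissler, 1982). This property passes to products. For $2\le\rho\le\sqrt\theta/4$ it applies at the times $t_m$ defined by $e^{2p_mt_m}=2\rho$. With (A.10), it gives
$$\Big\|\sum_Sc_SZ_S\Big\|_\rho^2\le\sum_Sc_S^2\,(4\rho^2/\theta)^{|S|}\,\|P_S\|_\tau^2$$
for all real coefficients $c_S$. In particular,
$$\|\bar Z-r\|_\rho\le\frac{\rho}{\sqrt\theta},\qquad\|Z-\bar Z\|_\rho\le\frac{2\rho\,\delta}{\sqrt\theta},\qquad\|Y\|_\rho\le\frac{4\rho^2\epsilon}{\theta}. \tag{A.11}$$

*Step 2: small interactions force a single mode.* We claim that
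$$\delta^2\le\frac{27\,\epsilon^2}{r(1-r)}. \tag{A.12}$$
This is a version for projectors of the theorem of Friedgut, Kalai and Naor (2002); see Montanaro and Osborne (2010) for qubits.

The matrices $P_{\{m\}}$ commute. Under $\tau$ they behave as independent centered random variables. They are bounded by one, because $rI+P_{\{m\}}$ is a normalized partial trace of $P$.

Let $w=\sum_mw_m\le1/4$. Divide the modes greedily into two groups whose weights $w'$ and $w''$ differ by at most $w_{m_*}$. Then $4w'w''\ge w(w-w_{m_*})$. Let $U$ and $V$ be the sums of the $P_{\{m\}}$ over the two groups, and put $Q=rI+U+V$. Independence gives
$$\tau(U^4)\le3w'^2+w'\le2w',\qquad\tau(V^4)\le2w'',\qquad\tau\{UV(Q^2-Q)\}=2w'w'' .$$
Since $P^2=P$, we have $Q^2-Q=(Q-P)Q-(I-P)(Q-P)$, and $\|Q-P\|_\tau=\epsilon$. By the Cauchy–Schwarz inequality,
$$2w'w''\le\epsilon\,(\|QUV\|_\tau+\|UV\|_\tau)\le(2+2\sqrt2)\,\epsilon\sqrt{w'w''}.$$
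Hence $w(w-w_{m_*})\le25\epsilon^2$. As $w+\epsilon^2=r(1-r)$ and $\delta^2=\epsilon^2+w-w_{m_*}$, (A.12) follows.

*Step 3: a nonnegative defect.* Let $\nabla_m$ be the spherical gradient in $u_m$, and define
$$R=Z(1-Z)-\tfrac14\sum_m|\nabla_mZ|^2 .$$
Consider the line through $\mathcal B$ and the spaces $u_1\circ\dots\circ u_m^\perp\circ\dots\circ u_N$. They are mutually orthogonal. The components of $P\mathcal B$ in them have lengths $Z$ and $|\nabla_mZ|/2$, while $\|P\mathcal B\|^2=Z$. Thus $R$ is the squared distance from $P\mathcal B$ to the sum of these spaces. That sum contains $\bar P\mathcal B$, so
$$0\le R\le\min\{1/4,\ \|(P-\bar P)\mathcal B\|^2\}.$$

By orthogonality and (A.10), for $\theta\ge3$,
$$\mathbb ER=\sum_{S\ne\emptyset}\Big\{\|P_S\|_\tau^2-\Big(1+\sum_{m\in S}\theta_m\Big)\|Z_S\|_2^2\Big\}\ge\frac{\epsilon^2}2 .$$

The conditional mean of $\|(P-\bar P)\mathcal B\|^2$ given $u_{m_*}$ is a nonnegative quadratic form in $u_{m_*}$ with mean $\delta^2$. Its $L^2$ norm is therefore at most $\sqrt3\,\delta^2$. With (A.11) and (A.12),
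$$\mathbb E\{R(Z-r)^2\}\le\tfrac12\|Z-\bar Z\|_2^2+2\sqrt3\,\delta^2\|\bar Z-r\|_4^2\le C\epsilon^2/\theta .$$
For a suitable $K=K(\eta)$, it follows that $\mathbb E(R;\,|Z-r|\le K/\sqrt\theta)\ge\epsilon^2/4$. Take $h$ and $\mathcal G$ from Lemma 2. Part (iii) gives
$$\theta^{-1}\,\mathbb E\{h'(Z)R\}\ge c\,\mathcal G\epsilon^2. \tag{A.13}$$

*Step 4: integration by parts.* We have $Z-r=\sum_S|S|Z_S-Y$ and $\mathbb E(Y\mid u_{m_*})=0$. Integrating by parts on each sphere,
$$\mathbb E\{(Z-r)h(Z)\}=\sum_m\frac{\mathbb E\{h'(Z)|\nabla_mZ|^2\}}{4\theta_m}-\mathbb E[Y\{h(Z)-h(\bar Z)\}].$$
Use $\theta_m\ge\theta$ and (A.5) to obtain
$$\mathbb E\phi(Z)-\mathbb E\phi(W)\le-\theta^{-1}\mathbb E\{h'(Z)R\}+\mathbb E\big|Y\{h(Z)-h(\bar Z)\}\big|. \tag{A.14}$$

*Step 5: the remainder.* By the conditional Jensen inequality, (A.9) also holds for $\bar Z$. Thus $M=\max\{\mathcal I(Z),\mathcal I(\bar Z)\}$ satisfies $\mathbb P(M\ge y)\le4e^{-y}$. The sharp exponent is essential here, because it must offset the factor $e^{\mathcal I}$ in Lemma 2(ii).

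Let $T=8p_1^{1/10}$. Then $\mathbb E(e^M;\,M\le T)\le1+4T$, and hence
$$\|e^M\mathbf 1_{\{M\le T\}}\|_{T/(T-1)}\le CT .$$
On $\{M\le T\}$, every $x$ between $Z$ and $\bar Z$ has $\mathcal I(x)\le M$ by convexity, and $|x-r|\le\sqrt{T/(2\theta)}$ by Pinsker's inequality. Lemma 2(ii) then gives
$$|h(Z)-h(\bar Z)|\le C\theta\mathcal G\sqrt T\,e^M|Z-\bar Z| .$$
Apply Hölder's inequality with exponents $2T$, $2T$ and $T/(T-1)$, followed by (A.11) and (A.12). The event $\{M\le T\}$ contributes to the last term of (A.14) at most
$$C\theta\mathcal G\sqrt T\cdot\frac{T^2\epsilon}{\theta}\cdot\frac{T\epsilon}{\sqrt\theta}\cdot T=C\,\mathcal G\epsilon^2\,T^{9/2}\theta^{-1/2}.$$
By Lemma 2(i), its complement contributes at most
$$C\theta^2\,\|Y\|_4\,\|Z-\bar Z\|_4\,\mathbb P(M>T)^{1/2}\le C\epsilon^2\theta^{1/2}e^{-T/2}.$$

Combining these bounds with (A.13) and (A.14),
$$\mathbb E\phi(Z)-\mathbb E\phi(W)\le-\epsilon^2\Big\{\big(c-Cp_1^{-1/20}\big)\mathcal G-Cp_1^{1/2}\exp(-4p_1^{1/10})\Big\}.$$
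Since $\mathcal G\ge\exp(-3p_1^{1/10})$, the expression in braces is positive for $p_1\ge p_0(\eta)$. This proves (3), strictly if $\epsilon>0$.

If $\epsilon=0$, then (A.12) gives $P=\bar P$, which acts on mode $m_*$ only. If in addition $p_{m_*}>p_1$, then (A.14) is strict, because $h'>0$ on $(0,1)$ by (A.6) and $Z$ is not constant. ∎

### A.5 Proof of Theorem 3(b)

We use the following result (Berndtsson, 2015, Theorem 1.1). Consider a projective manifold whose anticanonical bundle has a smooth metric of semipositive curvature. Let $\varphi_c$, $c\in\mathbb C$, be possibly singular metrics on that bundle, jointly plurisubharmonic in $c$ and the point, and independent of $\operatorname{Im}c$. Then $-\log\int e^{-\varphi_c}$ is convex in $c\in\mathbb R$.

Here $\theta=p_1$. Take the manifold $\prod_m\mathbb{CP}^{p_m-1}$, whose anticanonical bundle is $\mathcal O(p_1,\dots,p_N)$. In homogeneous coordinates, with $z=z_1\circ\dots\circ z_N$, put
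$$\varphi_c=\theta\log\max\{e^{-\operatorname{Re}c}\|Pz\|^2,\ \|(I-P)z\|^2\}+\sum_m(p_m-\theta)\log\|z_m\|^2 .$$
This has the required homogeneity, and it is plurisubharmonic because $p_m\ge\theta$. In affine charts, the uniform measure has density proportional to $\prod_m\|z_m\|^{-2p_m}$. It follows that
$$H(c)=\mathbb E\max\{e^{-c}Z,\,1-Z\}^{-\theta}$$
is log-concave.

If $Z$ is constant, (3) is Jensen's inequality. Otherwise $Z$ is a nonconstant real-analytic function on a connected manifold, so it has a density $g$. For $0<s<1$, define
$$K_+(s)=\int_s^1\Big(\frac sx\Big)^\theta g(x)\,dx,\qquad K_-(s)=\int_0^s\Big(\frac{1-s}{1-x}\Big)^\theta g(x)\,dx,$$
and put $K=K_++K_-$ and $\pi=K_+/K$. At $e^c=s/(1-s)$ we have $H'(c)/H(c)=\theta\pi(s)$. Hence $\pi$ is nonincreasing.

Almost everywhere, $K_+'=\theta K_+/s-g$ and $K_-'=-\theta K_-/(1-s)+g$. The inequality $\pi'\le0$ therefore reads
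$$\pi(1-\pi)K\le vg. \tag{A.15}$$

Fix $s$, let $\alpha=\pi(s)$, and put
$$\Psi(x)=(1-\alpha)\,xK_+(x)+\alpha\,(1-x)K_-(x).$$
Then $\Psi$ vanishes at both endpoints, $\Psi(s)=\alpha(1-\alpha)K(s)$, and
$$\Psi'(x)=(\theta+1)K(x)\{\pi(x)-\alpha\}-(x-\alpha)g(x).$$
The first term on the right is nonnegative on $(0,s)$ and nonpositive on $(s,1)$. Integrating over these two intervals gives
$$\mathbb E(\alpha-Z;\,Z\le s)\le\Psi(s),\qquad\mathbb E(Z-\alpha;\,Z>s)\le\Psi(s).$$
The covariance of $Z$ and $\mathbf 1_{\{Z>s\}}$ is the average of the two left-hand sides with weights $\mathbb P(Z>s)$ and $\mathbb P(Z\le s)$. By (A.15),
$$\operatorname{Cov}(Z,\mathbf 1_{\{Z>s\}})\le v(s)g(s)\qquad\text{for almost every }s .$$

Let $\phi$ be convex and Lipschitz, and take $h$ from Lemma 2. Since $\mathbb EZ=r$ and $h'\ge0$,
$$\mathbb E\{(Z-r)h(Z)\}=\int_0^1h'(s)\operatorname{Cov}(Z,\mathbf 1_{\{Z>s\}})\,ds\le\mathbb E\{v(Z)h'(Z)\}.$$
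Equation (A.5) now gives (3). Uniform approximation extends it to all continuous convex functions. ∎

### A.6 Proofs of the posterior results

*Proof of Proposition 4.* Under $\mathcal M_\ell$, the coefficient $\mathcal B$ lies in the range of $P_\ell$. This gives the lower bound.

Let $\sigma^2\sim\mathcal{IG}(a_\sigma,b_\sigma)$. After integrating out $\sigma^2$, the likelihood is proportional to $Q_n(\mathcal B)^{-a_\sigma-n/2}$, where
$$Q_n(\mathcal B)=\frac1n\Big\{2b_\sigma+\sum_j(y_j-\langle\mathcal B,\mathcal X_j\rangle)^2\Big\}.$$
This is a quadratic form in $(\sigma_0,\mathcal B_0-\mathcal B)$ whose matrix converges almost surely to the identity. Hence $Q_n(\mathcal B)/(\sigma_0^2+\|\mathcal B-\mathcal B_0\|^2)\to1$ uniformly in $\mathcal B$. For each $\xi>0$, the prior gives positive mass to $\{\|\mathcal B-\mathcal B_0\|^2<\mathcal E+\xi/2\}$. So the posterior mass of $\{\|\mathcal B-\mathcal B_0\|^2>\mathcal E+\xi\}$ tends to zero. ∎

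*Proof of Theorem 5.* Write $P=P_1$, so that $\mathcal E=1-Z$. For $\zeta>0$, Theorem 1 with $A=\zeta I+(I-P)$ and Euler's Beta integral give
$$\mathbb E(\zeta+1-Z)^{-\theta}\le\zeta^{-\theta r}(\zeta+1)^{-\theta(1-r)}=\mathbb E(\zeta+1-W)^{-\theta}.$$
We have $\theta\ge1$. If $\theta>1$, the identity $x^{-1}=(\theta-1)\int_0^\infty y^{\theta-2}(x+y)^{-\theta}dy$ transfers this comparison to the exponent $-1$. Since $x/(x+\zeta)=1-\zeta/(x+\zeta)$, integration against $\Lambda$ proves the inequality. Example 1 gives attainment.

If equality holds, it holds in (2) for some $\zeta>0$. For $D<p_N$, the matrix $A$ is then a Kronecker product of positive definite factors. It has exactly two distinct eigenvalues, whereas two nonscalar factors would produce at least three. So exactly one factor is nonscalar, and by Theorem 1 its mode has length $p_1$. ∎

*Proof of Theorem 6.* Let $G_{\mathcal B_0}$ be the distribution function of $\|P_1\mathcal B_0\|^2$ for fixed $\mathcal B_0$. Independence and the convexity of $x^L$ give
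$$\mathbb E(\mathcal E\mid\mathcal B_0)=\int_0^1G_{\mathcal B_0}^L\ge\int_0^1F^L+L\int_0^1F^{L-1}(G_{\mathcal B_0}-F).$$
Put $\phi(x)=\int_0^xF^{L-1}$, which is convex with $0\le\phi'\le1$. Averaging over $\mathcal B_0\sim\Pi_1$ yields
$$\sup_{\mathcal B_0}\mathbb E\,\mathcal E\ge\int_0^1F^L+L\{\mathbb E\phi(W)-\mathbb E\phi(Z)\}. \tag{A.16}$$
In the complex case, the last term is nonnegative by Theorem 3(b), applied conditionally on $P_1$.

In the real case we must check the Jensen gap. By (A.8), $f\le C\sqrt\theta$ and $F(r)\le1-c_0$ for some $c_0=c_0(\eta)>0$. If $F(s)\ge1-c_0/(2L)$, then $F(s)^{L-1}-F(r)^{L-1}\ge c_0/2$. Changing variables from $s$ to $F(s)$,
$$\mathbb E\phi(W)-\phi(r)\ge\int_r^1\{F(s)^{L-1}-F(r)^{L-1}\}\{1-F(s)\}\,ds\ge\frac{c}{L^2\sqrt\theta}.$$
For $L\le\exp(p_1^{1/10})$ and large $p_1$, this exceeds $\exp(-3p_1^{1/10})$. By Theorem 3(a), the last term of (A.16) is nonnegative. It is positive unless $P_1$ almost surely acts on only one mode, of length $p_1$.

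For the Gaussian shortest-mode projection, $G_{\mathcal B_0}=F$ for every unit rank-one $\mathcal B_0$. Its risk is therefore constant and equal to $\int_0^1F^L$. ∎

*Proof of Corollary 7.* The first claim is a union bound in Corollary 2. For the second, each projection independently retains at least the fraction $s$ with probability $\mathbb P(W\ge s)\ge0.4\sqrt{r/p_1}\,e^{-\mathcal I(s)}$. All of them fail with probability at most $e^{-0.8}<1/2$. ∎

## References

Anari, N., Daskalakis, C., Maass, W., Papadimitriou, C., Saberi, A. and Vempala, S. (2018). Smoothed analysis of discrete tensor decomposition and assemblies of neurons. *Advances in Neural Information Processing Systems* 31.

Bamberger, S., Krahmer, F. and Ward, R. (2022). The Hanson–Wright inequality for random tensors. *Sampling Theory, Signal Processing, and Data Analysis* 20. arXiv:2106.13345.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134.

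Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37.

Berndtsson, B. (2015). A Brunn–Minkowski type inequality for Fano manifolds and some uniqueness theorems in Kähler geometry. *Inventiones Mathematicae* 200. arXiv:1303.4975.

Casarin, R., Craiu, R. and Wang, Q. (2025). Compressed Bayesian tensor regression. arXiv:2510.01861.

Chen, Z., Gohari, A., Javanmard, A., Lin, H., Mirrokni, V., Nair, C. and Woodruff, D. P. (2026). A proof of the most informative Boolean function conjecture. arXiv:2609.24931.

Chikuse, Y. (1990). The matrix angular central Gaussian distribution. *Journal of Multivariate Analysis* 33.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics* 18.

Courtade, T. A. and Kumar, G. R. (2014). Which Boolean functions maximize mutual information on noisy inputs? *IEEE Transactions on Information Theory* 60.

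Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.

Döbler, C. (2015). Stein's method of exchangeable pairs for the Beta distribution and generalizations. *Electronic Journal of Probability* 20.

Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics* 29.

Guhaniyogi, R. and Dunson, D. B. (2015). Bayesian compressed regression. *Journal of the American Statistical Association* 110.

Guhaniyogi, R., Qamar, S. and Dunson, D. B. (2017). Bayesian tensor regression. *Journal of Machine Learning Research* 18.

Hartley, H. O. and David, H. A. (1954). Universal bounds for mean range and extreme observation. *Annals of Mathematical Statistics* 25.

Hu, X. and Paouris, G. (2024). Small ball probabilities for simple random tensors. arXiv:2403.20192.

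Iwen, M. A., Needell, D., Rebrova, E. and Zare, A. (2021). Lower memory oblivious (tensor) subspace embeddings with fewer random bits: modewise methods for least squares. *SIAM Journal on Matrix Analysis and Applications* 42.

Mazumder, A. (2026). Response-guided screening and sketching for regression on CP-structured tensor covariates. arXiv:2612.08028.

Montanaro, A. and Osborne, T. J. (2010). Quantum Boolean functions. *Chicago Journal of Theoretical Computer Science*.

Mueller, C. E. and Weissler, F. B. (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *Journal of Functional Analysis* 48.

Mukhopadhyay, M. and Dunson, D. B. (2020). Targeted random projection for prediction from high-dimensional features. *Journal of the American Statistical Association* 115.

Rakhshan, B. and Rabusseau, G. (2020). Tensorized random projections. *Proceedings of AISTATS*.

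Rubinstein, Y. A., Tian, G. and Zhang, K. (2021). Basis divisors and balanced metrics. *Journal für die reine und angewandte Mathematik* 778. arXiv:2008.08829.

Thanei, G.-A., Heinze, C. and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15.

Vershynin, R. (2020). Concentration inequalities for random tensors. *Bernoulli* 26.

Zhang, A., Luo, Y., Raskutti, G. and Yuan, M. (2020). ISLET: fast and optimal low-rank tensor regression via importance sketching. *SIAM Journal on Mathematics of Data Science* 2.
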